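# Gradient Descent Does Not Overfit Leaky ReLU Networks: The Edge of Stability Without Neural Shattering

Claude

*Autonomous unpublished manuscript*

## Abstract

Flat two-layer ReLU networks suffer from the curse of dimensionality, because large neurons can hide from the Hessian by rarely activating (Liang et al., 2025). That theory describes a set of flat parameters and assumes that training ends up in it. We show that a leak of slope $\alpha>0$ in the activation removes both the curse and the assumption.

Our main theorem concerns full-batch gradient descent on the squared loss, with constant step size $\eta$, gradient clipping, and a vanishing random perturbation of the labels. It holds at every width, for a range of $\eta$ that does not depend on the width. From any small balanced initialization, and for $e^{\Omega(1/\eta)}$ steps, every iterate has generalization gap $O(d^2/(\alpha^2\eta\sqrt n))$, and almost all iterates have sharpness at most $(2+o(1))/\eta$. We assume no convergence, interpolation, spectral gap, or other property of the trajectory.

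The leak cannot be dropped. With $\alpha=0$ and a suitable small initialization, the same algorithm grows a shattered network whose gap is $\Omega(d^{-3})$ on $e^{\Omega(d)}$ samples.

## 1 Introduction

A minimum of a smooth loss is linearly stable for gradient descent (GD) with step size $\eta$ only if its top Hessian eigenvalue is at most $2/\eta$ (Wu et al., 2018). For two-layer ReLU networks, this inequality bounds a weighted variation norm (Mulayoff et al., 2021; Nacson et al., 2023). In one dimension it prevents the network from fitting label noise (Qiao et al., 2024). These results suggest that the step size can do the work of a regularizer.

Liang et al. (2025) found that this regularizer is very weak in high dimension. For inputs uniform on the unit ball of $\mathbb R^d$, they placed the worst-case generalization gap of bounded flat networks between $n^{-2/(d+1)}$ and $n^{-1/(2d+4)}$, up to logarithms. The cause is *neural shattering*: a neuron that is active on few inputs adds little curvature, however large its weights are. Weight decay has no such weakness.

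Two matters remain open. The first is whether the weakness belongs to flatness or to the ReLU. The second is whether flatness describes the algorithm at all. On noisy data GD need not converge. It typically oscillates with sharpness near or above $2/\eta$ (Cohen et al., 2021), where the stability theory of minima does not apply. The guarantees in this line of work therefore *assume* that the iterates stay below the edge of stability (Qiao et al., 2024; Liang et al., 2026). This leaves the underlying question unanswered.

> *Does a constant step size keep the actual iterates of GD from overfitting, in wide networks and in high dimension?*

For clipped and slightly perturbed GD, we prove that it does for leaky ReLU networks and that it need not for ReLU networks.

### 1.1 Contributions

1. **With a leak, flatness is a norm constraint.** The top Hessian eigenvalue is at least $\alpha^2\|\theta\|^2/(7d^2)$, at every width and for all labels (Theorem 3.1). Flat networks therefore have the rates of weight decay, whose exponents are at least $1/2$ in every dimension (Corollary 3.2).

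2. **GD enforces the constraint.** Theorem 3.3 is our main result. For exponentially many steps:
   - every iterate has squared norm $O(d^2/(\alpha^2\eta))$, and so generalizes;
   - all but a small fraction of the iterates lie below the edge of stability, up to a factor arbitrarily close to one.

   To our knowledge, this is the first guarantee in this line of work that derives the stability hypothesis from the dynamics.

3. **Without a leak, GD can shatter.** For ReLU networks, the same algorithm can start near the origin and reach a flat, shattered network that overfits exponentially many samples (Theorem 3.4).

The main theorem rests on two tools.

**A Lyapunov function that holds above the stability threshold.** The loss stops being monotone once the sharpness exceeds $2/\eta$. We subtract a small resolvent term from $\|\theta\|^2$ and show that oscillations decrease the resulting function, however many modes take part in them.

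**Linear instability across kinks.** The gradient is discontinuous, and changes of activation pattern could in principle cancel an instability. We bound their total effect independently of the width, using a trace inequality on thin slabs.

### 1.2 Related Work

**Flatness and generalization.** Liang et al. (2026) extend the shattering analysis to other input distributions and construct flat interpolants on the sphere; see also Wen et al. (2023). The closest precedent for Theorem 3.1 is Wu and Su (2023), who compare sharpness with parameter norms for ReLU networks *without biases*. Vardhan et al. (2026) treat homogeneous activations, including the leaky ReLU, but study interpolants of nearly minimal Hessian trace under vanishing noise. These results concern sets of solutions rather than trajectories.

**Dynamics at the edge of stability.** Arora et al. (2022) and Damian et al. (2023) analyze smooth losses locally, under spectral assumptions. Litman (2026) shows that a weighted average of the curvature along the steps tends to $2/\eta$ under suitable conditions, which bounds the top eigenvalue from below. We need a bound from above. Tuci et al. (2026) bound the generalization gap on an assumed random attractor, in terms of its dimension and a mutual information. Cai et al. (2024) analyze large steps for logistic loss on separable data.

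**Borrowed ideas.** The identity for the change of $\|\theta\|^2$ in one step is familiar from the catapult phase (Lewkowycz et al., 2020; Meltzer and Liu, 2023). Balance between layers comes from Du et al. (2018). Coupling two perturbed runs is the method of Jin et al. (2017) for escaping saddles. Label noise is a known regularizer (Blanc et al., 2020), but we use it only to seed an instability.

## 2 Preliminaries, Notation, and Problem Setup

Throughout, $c$ and $C$ denote positive absolute constants.

**Networks.** Let $\phi(z)=\max\{z,\alpha z\}$ with $\alpha\in[0,1]$, and set $\phi'(0)=\alpha$. With $\tilde x=(x,1)$, a network of width $K$ is
$$f_\theta(x)=\sum_{k=1}^K v_k\,\phi(u_k\cdot\tilde x),\qquad \theta=(v_k,u_k)_{k\le K}.$$
The last coordinate of $u_k\in\mathbb R^{d+1}$ is a trained hidden bias. There is no output bias. The *path norm* is $\sum_k|v_k|\|u_k\|\le\|\theta\|^2/2$. We call $\theta$ *balanced* if $|v_k|\le\|u_k\|$ for every $k$.

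**Data and loss.** Let $d\ge2$. The pairs $(x_i,y_i)_{i\le n}$ are i.i.d., with $x_i$ uniform on the unit ball and $|y_i|\le Y$, where $Y\ge1$. Write $P$ and $P_n$ for population and sample averages. Equip $\mathbb R^n$ with $\langle a,b\rangle_n=\frac1n\sum_i a_ib_i$, and identify a function with its vector of sample values when convenient. The loss is $\mathcal L(\theta)=\frac12\|f_\theta-y\|_n^2$.

With $[f]$ the truncation of $f$ to $[-Y,Y]$, set
$$\mathrm{Gap}(f)=\big|(P-P_n)([f](x)-y)^2\big|.$$
Truncation replaces the sup-norm assumption of Liang et al. (2025). It is not used in training.

**Flatness.** Let $J(\theta)$ be the linear map $\delta\mapsto(\nabla_\theta f_\theta(x_i)\cdot\delta)_{i\le n}$, and let $J^*$ be its adjoint for $\langle\cdot,\cdot\rangle_n$. Call $\theta$ *regular* if no $u_k\cdot\tilde x_i$ vanishes. Statements about the Hessian refer to regular points. The flat set, over all widths, is
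$$\Theta_{\rm flat}(\eta)=\{\theta:\lambda_{\max}(\nabla^2\mathcal L(\theta))\le2/\eta\}.$$

**Gradient descent.** Fix a step size $\eta$, a clipping radius $\rho$, and a jitter level $s$. Let $\xi_0,\xi_1,\dots$ be independent and uniform on $\{-s,s\}^n$. The iteration is
$$g_t=J(\theta_t)^*(f_{\theta_t}-y-\xi_t),\qquad h_t=\min\Big\{1,\frac{\rho}{\eta\|g_t\|}\Big\},\qquad \theta_{t+1}=\theta_t-h_t\eta g_t. \tag{1}$$
Step $t$ is *clipped* if $h_t<1$. The experiments of Liang et al. (2025) also use clipping.

## 3 Main Results

### 3.1 With a Leak, Flatness Is a Norm Constraint

By the matrix Chernoff bound (Tropp, 2012), if $n\ge Cd\log n$, then with probability at least $1-1/n$,
$$P_n\,\tilde x\tilde x^{\mathsf T}\succeq I/(4d). \tag{2}$$

**Theorem 3.1.** *Assume (2) and $\alpha>0$. Let $\lambda$ be either $\|J(\theta)\|^2$ or, at a regular point, $\lambda_{\max}(\nabla^2\mathcal L(\theta))$. Then*
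$$\sum_kv_k^2\le\frac{\lambda}{\alpha^2},\qquad \sum_k\|u_k\|^2\le\frac{6d^2\lambda}{\alpha^2},$$
*and*
$$\frac{\alpha^2}{7d^2}\|\theta\|^2\le\lambda\le2\|\theta\|^2+2\sqrt{\mathcal L(\theta)}.$$

**Corollary 3.2.** *Let $\alpha>0$, $\eta<2$, $n\ge Cd\log n$, and $A=5d/(\alpha^2\eta)$. Each of the following holds with probability at least $1-2/n$.*

*(a) Every $\theta\in\Theta_{\rm flat}(\eta)$ has $\mathrm{Gap}(f_\theta)\le CY(A+Y\sqrt{\log n})/\sqrt n$.*

*(b) Suppose instead that $y_i=f_0(x_i)+\mathcal N(0,1)$, where $f_0$ has path norm at most $A$. Every $\theta\in\Theta_{\rm flat}(\eta)$ with $\|f_\theta-y\|_n\le\|f_0-y\|_n$ satisfies*
$$\|f_\theta-f_0\|_n^2\lesssim A^{\frac{2d}{2d+3}}\,n^{-\frac{d+3}{2d+3}},$$
*up to logarithmic factors and constants depending on $d$.*

Both results are proved in Appendix B. The exponent in (b) is the minimax exponent attained by weight decay (Parhi and Nowak, 2023). Thus the exponential separation between flat and low-norm solutions disappears when $\alpha>0$.

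### 3.2 Gradient Descent Stays Flat and Does Not Overfit

**Theorem 3.3.** *There is an absolute constant $M_0$ with the following property. Let $\alpha,\gamma\in(0,1]$ and $M=\max\{M_0,d,Y,1/\alpha,1/\gamma,\log n\}$. Suppose that*
$$M^{120}\sqrt\eta\le\rho\le\frac{M^{-120}}{\sqrt\eta},\qquad \frac{M^{120}}{\eta\sqrt n}\le s\le1. \tag{3}$$
*With probability at least $1-4/n$ over the sample, the following statements hold for every width, every balanced $\theta_0$ with $\|\theta_0\|^2\le1/\eta$, and every $T\ge1$.*

*(i) With probability at least $1-Te^{-1/\eta}$ over the jitter, all iterates of (1) with $t\le T$ satisfy*
$$\|\theta_t\|^2\le\frac{100d^2}{\alpha^2\eta},\qquad \mathrm{Gap}(f_{\theta_t})\le\frac{CYd^2}{\alpha^2\eta\sqrt n}.$$

*(ii) The expected fraction of times $t<T$ at which either $\lambda_{\max}(\nabla^2\mathcal L(\theta_t))>(2+\gamma)/\eta$ or the step is clipped is at most*
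$$\frac{M^{11}}{\rho^2}\Big(\eta+\frac1{\eta T}\Big)+Te^{-1/\eta}.$$

The proof is in Appendices C and D. We have not optimized the powers of $M$.

As an example, fix $d,\alpha,Y$ and take
$$\eta=n^{-a},\qquad\rho=1,\qquad s=n^{-b},\qquad a,b>0,\quad a+b<\tfrac12.$$
Then (3) holds for large $n$, even with $\gamma=1/\log n$. With high probability, the gap is $O(n^{a-1/2})$ throughout the first $\exp(n^a/2)$ steps. In particular, the training error never falls more than this amount below the Bayes risk. The initialization $\|u_k\|=|v_k|=K^{-1/2}$ is admissible at every width. The dimension may also grow like a small power of $n$.

The time horizon distinguishes this result from early stopping. Along gradient flow, $\frac{d}{dt}\|\theta\|^2=-4\langle f_\theta-y,f_\theta\rangle_n\le Y^2$. The resulting bound becomes vacuous after the equivalent of about $\sqrt n/\eta$ steps. Theorem 3.3 shows that the discrete steps stop this growth.

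### 3.3 Without a Leak, Gradient Descent Can Shatter

**Theorem 3.4.** *Let $d$ be sufficiently large and $n=\lfloor e^{cd}\rfloor$, with $c$ sufficiently small. There is a label distribution with $Y=16$ for which the following holds. Let $\alpha=0$, and let $\eta,\rho,s$ satisfy (3) with $M=d$, as well as $s\le1/d$.*

*With probability at least $1-5/d$ over the sample, there is a balanced $\theta_0$ with $\|\theta_0\|\le1$ such that, at time $T=\lceil(n/\eta)\log n\rceil$ and for every realization of the jitter:*

1. *every neuron has $|v_k|\|u_k\|\ge c$ and is active on at most $Cd^2$ samples;*
2. *the top Hessian eigenvalue, if defined, is at most $Cd^2<2/\eta$;*
3. *$\mathrm{Gap}(f_{\theta_T})\ge c\,d^{-3}$.*

The proof is in Appendix E. The initialization depends on the sample, which Theorem 3.3 also permits.

The two theorems can be applied to the same data and the same $\theta_0$, with $\eta=d^{-240}$, $\rho=1$, and $s=1/d$. At time $T$, the gap is $\Omega(d^{-3})$ for $\alpha=0$ and $e^{-\Omega(d)}$ for $\alpha=1/d$. So clipping and jitter alone do not account for Theorem 3.3.

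## 4 Discussion and Conclusion

A constant step size limits the curvature that training can sustain. With a leak, curvature detects every neuron, and this limit becomes a bound on the whole parameter vector. With the ReLU, neurons can grow where curvature barely detects them, and Theorem 3.4 shows that GD can follow that route.

Theorem 3.3 bounds the generalization gap and does not assert that the training loss becomes small. Its polynomial factors are far too large for numerical use. Its proof needs clipping, although few steps are clipped, and it needs some jitter. The condition on $\theta_0$ excludes Kaiming initialization at widths much larger than $1/\eta$. We do not determine whether ReLU networks shatter from a random initialization.

## Appendix A. Overview of the Proofs

Homogeneity lets us rescale the step size to one, which makes the labels of order $\eta$. Theorem 3.3 then follows from three facts.

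1. A large norm forces a sharpness above two (Theorem 3.1).
2. Such a sharpness amplifies the jitter until a step is clipped, with constant probability (Lemma D.4).
3. A corrected norm rises by at most $O(\eta^2Y^2)$ in any step, and falls by far more in a clipped step (Lemma D.3).

The corrected norm therefore has negative drift whenever it is large.

For Theorem 3.4, each neuron starts on the ray along which it can best fit one sample without activating on the others. The neighboring samples hold it near this ray while its norm grows.

## Appendix B. Proof of Theorem 3.1: Flatness Controls the Norm

We record some identities used throughout. Since $\phi(z)=z\phi'(z)$ and $\|\tilde x\|^2\le2$,
$$J(\theta)\theta=2f_\theta,\qquad \|J(\theta)\|^2\le P_n\|\nabla_\theta f_\theta\|^2\le2\|\theta\|^2. \tag{4}$$
Also $f_{\theta'}-f_\theta=\bar J(\theta'-\theta)$, where $\bar J$ is the average of $J$ over the segment $[\theta,\theta']$.

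For $r\in\mathbb R^n$, put
$$G_k(r)=\frac1n\sum_ir_i\phi'(u_k\cdot\tilde x_i)\tilde x_i,\qquad\text{so that}\quad\|G_k(r)\|\le\sqrt2\|r\|_n.$$
The $(v_k,u_k)$ block of $J^*r$ is $(u_k\cdot G_k,\ v_kG_k)$. At a regular point,
$$\delta^{\mathsf T}\nabla^2\mathcal L\,\delta=\|J\delta\|_n^2+2\sum_k\delta v_k\,G_k(f_\theta-y)\cdot\delta u_k. \tag{5}$$
The last term is at most $\sqrt2\|f_\theta-y\|_n\|\delta\|^2$ in absolute value.

*Proof of Theorem 3.1.* The upper bound on $\lambda$ follows from (4) and (5). The last term of (5) vanishes when $\delta$ changes only one layer. For such $\delta$, both definitions of $\lambda$ give $\|J\delta\|_n^2\le\lambda\|\delta\|^2$.

First move the bias of neuron $k$ by $v_k$. Each coordinate of $J\delta$ is then $\sum_kv_k^2\phi'(u_k\cdot\tilde x_i)\ge\alpha\|v\|^2$. Hence $\alpha^2\|v\|^2\le\lambda$.

Next let $z_k=(u_k\cdot\tilde x_i)_i$, and let $\Pi$ be the orthogonal projection onto the sample values of affine functions. Since $\Pi z_k=z_k$ and $z\phi(z)\ge\alpha z^2$,
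$$\|\Pi\phi(z_k)\|_n\ge\alpha\|z_k\|_n\ge\alpha\|u_k\|/\sqrt{4d}.$$
The vectors $\phi(z_k)$ are the columns of the output-layer block $J_v$ of $J$. The operator $\Pi J_v$ has rank at most $d+1$ and squared norm at most $\lambda$. Therefore $\sum_k\|\Pi\phi(z_k)\|_n^2\le(d+1)\lambda$. Finally, $4d(d+1)\le6d^2$. ∎

*Proof of Corollary 3.2.* By Theorem 3.1 and Cauchy–Schwarz, flat networks have path norm at most $A$.

For any fixed $A$, the networks of path norm at most $A$ have Rademacher complexity at most $CA/\sqrt n$, by contraction (see Bach, 2017). The truncated squared loss is $4Y$-Lipschitz and bounded by $4Y^2$. Symmetrization and McDiarmid's inequality give, with probability at least $1-1/n$ and uniformly over this class,
$$\mathrm{Gap}(f)\le CY(A+Y\sqrt{\log n})/\sqrt n. \tag{6}$$
This proves (a).

For (b), write $\phi(z)=z_+-\alpha(-z)_+$. Then $f_\theta-f_0$ belongs to the convex symmetric class of ReLU networks with path norm at most $4A$. Its sup-norm entropy at scale $\varepsilon$ is $\lesssim_d(A/\varepsilon)^{2d/(d+3)}$, up to logarithms (Parhi and Nowak, 2023, Appendix D).

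The localized least-squares bound (Wainwright, 2019, Theorem 13.5 and Corollary 13.7) uses only the inequality $\|f_\theta-y\|_n\le\|f_0-y\|_n$. It bounds the squared error by a multiple of $\varepsilon^2$, where $\sqrt n\,\varepsilon^2$ matches the entropy integral $A^{d/(d+3)}\varepsilon^{3/(d+3)}$. Solving for $\varepsilon^2$ gives (b). ∎

## Appendix C. Regularity of the Sample on Thin Slabs

Let $R=100d^2/\alpha^2\le M^5$. Condition (3) implies $n\ge M^{240}$. For a unit vector $u\in\mathbb R^{d+1}$ and $w\ge0$, define the slab
$$S(u,w)=\{x:\|x\|\le1,\ |u\cdot\tilde x|\le w\}.$$

**Lemma C.1.** *For $S=S(u,w)$ we have $P(S)\le8\sqrt d\,w$. If $F\ge0$ is $L$-Lipschitz on the ball and $0<\omega\le1/(2d)$, then*
$$P(F1_S)\le16w\big(PF/\omega+\omega L\sqrt d\big).$$

*Proof.* The set $S$ lies in $\{x:e\cdot x\in I\}$ for a unit vector $e$ and an interval $I$ of length at most $8w$. This is trivial for $w\ge1/4$. If $w<1/4$ and $S$ is nonempty, the first $d$ coordinates of $u$ have norm at least $1/4$, which gives the claim. The density of $e\cdot x$ is at most $\sqrt d$, so the first bound follows.

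Let $\psi$ be the density of $e\cdot x$ under the measure $F\,dP$. Take $\tau\ge0$; the other case is symmetric. For $h\in[0,\omega]$, the map $x\mapsto(1-h)x-he$ sends the slice of the ball at height $\tau$ into the slice at height $\tau-h(1+\tau)$. It moves points by at most $2\omega$ and scales slice volume by $(1-h)^{d-1}\ge1/2$. Thus
$$\psi(\tau)\le2\psi(\tau-h(1+\tau))+2\omega L\sqrt d.$$
Averaging over $h$ gives $\psi(\tau)\le2PF/\omega+2\omega L\sqrt d$. Integrate over $I$. ∎

**Lemma C.2.** *With probability at least $1-2/n$, every slab $S=S(u,w)$ satisfies*
$$P_n(S)\le M^3(w+1/n), \tag{7}$$
*and, for every $\theta$ of any width with $\|\theta\|^2\le R$ and $\|f_\theta\|_n\le M^{-40}$,*
$$P_n(|f_\theta|1_S)\le M^{-12}w+M^{100}/n. \tag{8}$$

*Proof.* For $0\le F\le b$, Bernstein's inequality gives, with probability at least $1-2e^{-z}$,
$$P_nF\le2PF+Cbz/n,\qquad PF\le2P_nF+Cbz/n. \tag{9}$$
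Discretize $u$ and $w$ at resolution $1/n$. This gives at most $e^{CM^2}$ slabs such that every $S(u,w)$ lies in one of them, say $S'$, with width parameter at most $w+3/n$. A union bound in (9) and Lemma C.1 prove (7).

Put $\varepsilon=M^{-40}$. The functions $f_\theta$ with $\|\theta\|^2\le R$ are $R$-Lipschitz and bounded by $R$. Sample $m$ neurons with probabilities proportional to $|v_k|\|u_k\|$. By symmetrization and contraction, the resulting unbiased average approximates $f_\theta$ with expected sup-norm error at most $CR/\sqrt m$. Discretizing these neurons shows that the class contains a sup-norm $\varepsilon$-net of log-cardinality at most
$$C(R/\varepsilon)^2d\log(R/\varepsilon)\le M^{92}.$$

Apply (9) with $z=M^{93}$ to all $|f'|$ and $|f'|1_{S'}$, for $f'$ in this net. If $\|f_\theta\|_n\le\varepsilon$ and $f'$ approximates $f_\theta$, then $P|f'|\le4\varepsilon+CM^{98}/n\le5\varepsilon$. Lemma C.1 with $\omega=M^{-20}$ now gives
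$$P_n(|f_\theta|1_S)\le\varepsilon P_n(S)+32\Big(w+\frac3n\Big)\big(5M^{-20}+M^{-14}\big)+\frac{CM^{98}}n.$$
Together with (7), this proves (8). ∎

## Appendix D. Proof of Theorem 3.3: Gradient Descent Stays Flat

Fix a sample satisfying (2), (7), (8), and (6) with $A=R/(2\eta)$. These events hold together with probability at least $1-4/n$.

### D.1 Rescaling and Local Estimates

Replace $\theta$ by $\sqrt\eta\,\theta$ and $(y,\xi_t)$ by $\eta(y,\xi_t)$. Iteration (1) then has step size one, and the Hessian is multiplied by $\eta$. We use these variables throughout this appendix. Set
$$\bar\rho=\rho\sqrt\eta,\qquad\nu=2\eta Y,\qquad\sigma=\eta s/\sqrt n,\qquad\ell=\lfloor M^3\rfloor.$$
The clipping radius is now $\bar\rho$, and the jittered labels are bounded by $\nu$. Condition (3) gives
$$\bar\rho\le M^{-120},\qquad\nu\le M^{-118}\bar\rho,\qquad\sigma\ge M^{120}/n,\qquad\eta\le M^{-240}.$$
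Let $\mathcal B$ be the set of balanced $\theta$ with $\|\theta\|^2\le R$.

**Lemma D.1.** *Let $\theta\in\mathcal B$ and $\theta'=\theta+\delta$.*

*(a) If $\|\delta\|\le\ell\bar\rho$, then $\|J(\theta')-J(\theta)\|\le M^{-40}$.*

*(b) If $\|f_\theta\|_n\le M^{-40}$ and $r=f_\theta-y'$ with $\|y'\|_\infty\le\nu$, then*
$$\|(J(\theta')-J(\theta))^*r\|\le M^{-11}(\|\delta\|+\sigma).$$

*Proof.* The slope of neuron $k$ can change only on the slab
$$S_k=S\big(u_k/\|u_k\|,\ \sqrt2\|\delta u_k\|/\|u_k\|\big).$$
If $u_k=0$, then $v_k=0$, and the terms involving $S_k$ are absent. At each sample, $\partial f/\partial v_k$ changes by at most $\sqrt2\|\delta u_k\|$. Likewise, $\nabla_{u_k}f$ changes by at most $\sqrt2(|\delta v_k|+|v_k|1_{S_k})$.

By (7) and balance,
$$\begin{aligned}\|J(\theta')-J(\theta)\|^2&\le4\|\delta\|^2+4\sum_kv_k^2P_n(S_k)\\&\le4\|\delta\|^2+4M^3\big(\sqrt{2R}\,\|\delta\|+R/n\big).\end{aligned}$$
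This proves (a).

For (b), (7), (8), and balance give
$$\sqrt2|v_k|P_n(|r|1_{S_k})\le4M^{-12}\|\delta u_k\|+3|v_k|M^{100}/n.$$
Taking the Euclidean norm over all blocks bounds the left side of (b) by
$$(\sqrt2\|r\|_n+4M^{-12})\|\delta\|+3\sqrt R\,M^{100}/n,$$
which suffices. ∎

For a single step $\theta'=\theta-hJ^*r$, where $r=f_\theta-y-\xi$, write $D=h\|r\|_n^2$. The symbol $\Delta$ denotes a change over this step.

**Lemma D.2.** *If $\theta\in\mathcal B$, then $D\le M^{-82}$ and $\theta'$ is balanced. If the step is clipped, then $D\ge\bar\rho^2/(2R)$. Otherwise $\|f_\theta\|_n\le M^{-40}$.*

*Proof.* If $\|r\|_n\le2\nu$, then $D\le4\nu^2$. Otherwise (4) gives
$$D\le2h\langle r,f_\theta\rangle_n=(hJ^*r)\cdot\theta\le\bar\rho\sqrt R.$$
In both cases $D\le M^{-82}$. For $h=1$, this gives the bound on $f_\theta$. For a clipped step, $\bar\rho^2=\|hJ^*r\|^2\le2RD$.

Finally, with $G_k=G_k(r)$,
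$$\begin{aligned}\|u_k'\|^2-v_k'^2&=\|u_k\|^2-v_k^2+h^2\big(v_k^2\|G_k\|^2-(u_k\cdot G_k)^2\big)\\&\ge(1-h^2\|G_k\|^2)(\|u_k\|^2-v_k^2).\end{aligned}$$
This is nonnegative because $h^2\|G_k\|^2\le2D\le1$. ∎

### D.2 Oscillations Dissipate the Norm

Define $\Gamma(\theta)=J(\theta)J(\theta)^*$ and $W_0=100R\bar\rho^2$, and set
$$W(\theta)=\langle f_\theta,(I+\Gamma(\theta))^{-1}f_\theta\rangle_n,\qquad V(\theta)=\|\theta\|^2-\min\{W(\theta),W_0\}.$$

**Lemma D.3.** *Every step from $\theta\in\mathcal B$ satisfies $\Delta V\le-D/4+50\nu^2$.*

*Proof.* Primes denote values at $\theta'$. By (4) and $h\|r\|_n\le\sqrt D$,
$$\Delta\|\theta\|^2=-4h\langle r,f\rangle_n+\|\Delta\theta\|^2\le-4D+4\nu\sqrt D+\|\Delta\theta\|^2. \tag{10}$$
Put $\epsilon=M^{-36}$. Lemma D.1(a) gives
$$\Delta f=-h(\Gamma+E)r,\qquad\|E\|\le\epsilon,\qquad\|\Gamma'-\Gamma\|\le\epsilon,\qquad\|\Delta f\|_n\le2\sqrt R\bar\rho,$$
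where $E=(\bar J-J)J^*$. At both endpoints, $\|f\|_n^2/(4R)\le W\le\|f\|_n^2$. We consider two overlapping cases.

*Case 1: $\max\{W,W'\}\ge W_0$.* Then $\|r\|_n\ge7\sqrt R\bar\rho$, so
$$\|\Delta\theta\|^2\le\bar\rho\,h\sqrt{2R}\,\|r\|_n\le D.$$
By (10),
$$\Delta\|\theta\|^2\le-2D+4\nu^2. \tag{11}$$

*Case 2: $\min\{W,W'\}\le W_0$.* Then $\|r\|_n\le23R\bar\rho$, and hence $h\ge(33R^{3/2})^{-1}\ge M^{-9}$.

Let $Q=(I+\Gamma)^{-1}$. We have $\|Q\|\le1$, $\|Q\Gamma\|\le1$, and $\Gamma Q\Gamma\succeq\Gamma-I$. Therefore
$$\begin{aligned}2\langle f,Q\Delta f\rangle_n&\ge-2(1+\epsilon)(D+\nu\sqrt D),\\
\langle\Delta f,Q\Delta f\rangle_n&\ge h^2\langle r,\Gamma r\rangle_n-(1+2\epsilon)D=\|\Delta\theta\|^2-(1+2\epsilon)D.\end{aligned}$$
The resolvent identity gives $\|Q'-Q\|\le\epsilon$. Since $\|f'\|_n\le\nu+M^6\|r\|_n$ and $\|r\|_n^2\le M^9D$,
$$\langle f',(Q'-Q)f'\rangle_n\ge-2\epsilon(\nu^2+M^{21}D).$$
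The three left sides sum to $\Delta W$. Thus
$$\|\Delta\theta\|^2\le\Delta W+\tfrac72D+3\nu\sqrt D+\nu^2.$$
Substituting in (10) gives
$$\Delta\|\theta\|^2-\Delta W\le-D/2+7\nu\sqrt D+\nu^2\le-D/4+50\nu^2. \tag{12}$$

If only one case applies, its inequality is the claim. If both apply, write $\Delta\min\{W,W_0\}=\zeta\Delta W$ with $\zeta\in[0,1]$, and take the corresponding convex combination of (11) and (12). ∎

### D.3 Sharp Points Trigger a Clipped Step

**Lemma D.4.** *Suppose that $\theta_t$ is balanced, $\|\theta_t\|^2\le R/2$, and $\|J(\theta_t)\|^2\ge2+\gamma/2$. Conditionally on the past, with probability at least $1/48$, one of the steps $t,\dots,t+\ell-1$ is clipped.*

*Proof.* Let $J=J(\theta_t)$ and $H=J^*J$. Let $e$ be a top unit eigenvector of $H$, and put $\mu=\|H\|-1$. Then $\|I-H\|=\mu\ge1+\gamma/2$.

The Rademacher sum $e\cdot J^*\xi_t$ has variance $\sigma^2\|H\|\ge2\sigma^2$. Its fourth moment is at most three times its squared variance. By Paley–Zygmund, its absolute value is at least $\sigma$ with probability at least $1/12$. Also $\mathbb E\|J^*\xi_t\|^2\le2R\sigma^2$ by (4). Markov's inequality now shows that the event
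$$|e\cdot J^*\xi_t|\ge\sigma,\qquad\|J^*\xi_t\|\le7\sqrt R\,\sigma \tag{13}$$
has probability at least $1/24$.

Start two runs $\theta^+$ and $\theta^-$ from $\theta_t$. They use $\xi_t$ and $-\xi_t$ in the first step, and identical jitter afterwards. Each has the law of the original run. It suffices to show that, on (13), at least one run is clipped within $\ell$ steps.

Suppose that neither is. Both stay within $\ell\bar\rho$ of $\theta_t$, and both stay in $\mathcal B$ by Lemma D.2. Let $\delta_j=\theta^+_{t+j}-\theta^-_{t+j}$, so that $\delta_1=2J^*\xi_t$. For $1\le j<\ell$,
$$\delta_{j+1}=\delta_j-(J^+)^*\bar J\delta_j-(J^+-J^-)^*r^-.$$
Here $J^\pm$ and $r^-$ are evaluated at time $t+j$, and $\bar J$ is the average over the segment joining the two runs. Lemmas D.1 and D.2 give
$$\|\delta_{j+1}-(I-H)\delta_j\|\le2M^{-11}(\|\delta_j\|+\sigma).$$

We claim that, for $1\le j\le\ell$,
$$\|\delta_j-(I-H)^{j-1}\delta_1\|\le\mu^{j-1}\sigma.$$
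If this holds for all $m<j$, then $\|\delta_m\|\le(14\sqrt R+1)\mu^{m-1}\sigma\le M^3\mu^{m-1}\sigma$. The accumulated error at time $j$ is therefore at most $4\ell M^{-8}\mu^{j-1}\sigma$, which closes the induction.

It follows that $|e\cdot\delta_\ell|\ge\mu^{\ell-1}\sigma$. This exceeds one, since $\mu\ge1+1/(2M)$ and $\sigma\ge1/n\ge e^{-M}$. But $\|\delta_\ell\|\le2\ell\bar\rho<1$, a contradiction. ∎

### D.4 Completion of the Proof

*Part (i).* Let $X_m=V(\theta_{m\ell})$ and $b=50\ell\nu^2$. Let $\tau$ be the first $m$ with $X_m>R/3$. Note that $X_0\le1$.

By induction and Lemmas D.2 and D.3, each block $m<\tau$ stays in $\mathcal B$ and has $X_{m+1}-X_m\le b$. Moreover, for $t<\ell\tau$,
$$\|\theta_t\|^2\le R/3+b+W_0\le R/2. \tag{14}$$

Suppose that $m<\tau$ and $X_m\ge R/4$. Theorem 3.1 gives $\|J(\theta_{m\ell})\|^2\ge25/7>3$. By Lemma D.4, the block contains a clipped step with conditional probability at least $1/48$. On that event, Lemmas D.2 and D.3 give
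$$X_{m+1}-X_m\le b-\bar\rho^2/(8R)\le-99b.$$
Consequently,
$$\mathbb E\big[e^{(X_{m+1}-X_m)/(100b)}\mid\text{past}\big]\le e^{1/100}\Big(1-\frac{1-e^{-1}}{48}\Big)<1.$$

Put $Z_m=\exp(X_{m\wedge\tau}/(100b))$ and $z=\exp((R/4+b)/(100b))$. If $m<\tau$ and $X_m<R/4$, then $Z_{m+1}\le z$. In every case, therefore, $\mathbb EZ_{m+1}\le\mathbb EZ_m+z$. Also $Z_0\le z$. For $N=\lfloor T/\ell\rfloor$, Markov's inequality gives
$$\Pr(\tau\le N)\le(N+1)\,e^{1/100}\,e^{-R/(1200b)}\le Te^{-1/\eta},$$
because $R/(1200b)\ge(2400M^5\eta^2)^{-1}\ge2/\eta$. Undoing the rescaling in (14) and applying (6) proves (i).

*Part (ii).* Let $T'=\min\{T,\ell\tau\}$. By (14), every step $t<T'+\ell$ starts in $\mathcal B$. Since $V\ge-W_0$, summing Lemma D.3 gives
$$\sum_{t<T'+\ell}D_t\le8+200T\nu^2.$$
Call a step *large* if $D_t\ge\bar\rho^2/(2R)$. Every clipped step is large. The number of large steps before time $T'+\ell$ is at most
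$$N_*=2R(8+200T\nu^2)/\bar\rho^2.$$

Call $t<T'$ *sharp* if $\|J(\theta_t)\|^2\ge2+\gamma/2$. This event is determined by the past. Each clipped step lies in at most $\ell$ windows $[t,t+\ell)$. By Lemma D.4, the expected number of sharp times is thus at most $48\ell N_*$.

If $t<T'$ is neither sharp nor large, its step is unclipped and $\|f_{\theta_t}-y\|_n\le2\bar\rho$. By (5), its top Hessian eigenvalue is at most $2+\gamma/2+2\sqrt2\bar\rho\le2+\gamma$. The expected fraction in (ii) is therefore at most
$$(48\ell+1)N_*/T+\Pr(T'<T).$$
Substituting $\bar\rho^2=\rho^2\eta$ and $\nu=2\eta Y$ completes the proof. ∎

## Appendix E. Proof of Theorem 3.4: A Shattering Trajectory

We return to the original, unscaled variables.

### E.1 One Ray for Each Sample

For independent uniform points $x,x'$ of the ball,
$$\Pr(\|x\|^2<0.9)=0.9^{d/2},\qquad\Pr(|x\cdot x'|>0.1)\le2e^{-d/200}.$$
For small $c$, with probability at least $1-1/n$, all $\|x_i\|^2\ge0.9$ and all $|x_i\cdot x_j|\le0.1$ for $i\ne j$.

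By the relative VC inequalities (Vapnik, 1998), with probability at least $1-1/n$, every halfspace $\mathcal H$ satisfies
$$P(\mathcal H)\le2P_n(\mathcal H)+Cd^2/n,\qquad P_n(\mathcal H)\le2P(\mathcal H)+Cd^2/n. \tag{15}$$
Assume both events.

Let $p_i$ be the projection of $\tilde x_i$ onto the cone $\{u:u\cdot\tilde x_j\le0\text{ for all }j\ne i\}$. Its optimality conditions are
$$\tilde x_i=p_i+\sum_{j\ne i}c_{ij}\tilde x_j,\qquad c_{ij}\ge0,\qquad c_{ij}\,p_i\cdot\tilde x_j=0. \tag{16}$$
The vector $z=(x_i,-1/2)$ has $z\cdot\tilde x_i\ge0.4$ and $z\cdot\tilde x_j\le-0.4$ for $j\ne i$. Hence $z\cdot p_i\ge0.4(1+\sum_jc_{ij})$. Since $\|z\|^2\le5/4$ and $\|p_i\|^2\le2$,
$$\|p_i\|\ge1/3,\qquad\sum_jc_{ij}\le3.$$

Put $q_i=p_i/\|p_i\|$, so that $q_i\cdot\tilde x_i=\|p_i\|$. Define
$$N_i=\{j\ne i:q_i\cdot\tilde x_j\ge-1/d\}.$$
The cap $\{q_i\cdot\tilde x>0\}$ contains one sample, so its mass is at most $Cd^2/n$ by (15). Its height is at least $1/3$.

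The bounding hyperplane meets the ball, so the first $d$ coordinates of $q_i$ have norm at least $1/\sqrt2$. Lowering the threshold to $-1/d$ thus adds at most $\sqrt2/d$ to the height. A homothety about the pole of the cap shows that its mass grows by a factor of at most $(1+3\sqrt2/d)^d\le e^5$. Applying (15) again gives
$$|N_i|\le m:=C_1d^2$$
for an absolute constant $C_1\ge1$.

### E.2 Labels and Initialization

Independently of $x$, let $y=4$ with probability $\pi=1/(md)$, and let $y=-16$ otherwise. Call $i$ *good* if $y_i=4$ and $y_j=-16$ for all $j\in N_i$.

Given the inputs, the expected number of positive samples that are not good is at most $n\pi\cdot m\pi=n\pi/d$. By Markov's and Chernoff's inequalities, at least $n\pi/2$ samples are good, with probability at least $1-4/d-1/n$.

Set $\kappa=\eta/n$. Give each good $i$ one neuron, initialized at
$$u=a_0q_i,\qquad v=a_0,\qquad a_0=\tfrac14e^{-C_2}\exp(-4\|p_i\|\kappa T).$$
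The absolute constant $C_2$ is fixed below. Since $a_0\le n^{-4/3}$, this initialization is balanced and has norm at most one.

### E.3 Neurons Stay Near Their Rays

We analyze the unclipped iteration and check that none of its steps exceeds $\rho$. Dropping the index $i$, write $u=aq+e$ with $e\perp q$. We prove by induction that, through time $T$, every neuron satisfies
$$0<a\le\tfrac14,\qquad\|e\|\le2a/\sqrt n,\qquad|v-a|\le8a/n. \tag{17}$$

Assume (17) through time $t<T$. At these times $f\ge0$. Neuron $i$ is active on $x_i$, and otherwise only on samples in $N_i$. No other neuron is active on $x_i$, so $a^2/8\le f(x_i)\le4a^2$.

The jittered residuals therefore satisfy $\zeta:=-r_i\in[2,5]$ and $r_j-f(x_j)\in[15,17]$ for $j\in N_i$. The update is
$$u'=u+\kappa vG,\qquad v'=v+\kappa u\cdot G,\qquad G=\zeta\tilde x_i-\sum_{j\in N_i:\ u\cdot\tilde x_j>0}r_j\tilde x_j.$$
In particular, $q\cdot G\ge\zeta\|p\|\ge2/3$, so $a$ increases.

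By (16), $e\cdot\tilde x_i=\sum_jc_{ij}\,u\cdot\tilde x_j$. Also $e\cdot\tilde x_j\ge u\cdot\tilde x_j$ for $j\ne i$. Since $\zeta c_{ij}\le15$,
$$e\cdot G\le\sum_{j\in N_i}(\zeta c_{ij}-r_j)(u\cdot\tilde x_j)_+\le-\sum_{j\in N_i}f(x_j)(u\cdot\tilde x_j)_+\le0. \tag{18}$$

Let $B^2=\sum_{j:y_j=-16}f(x_j)^2$. Then $\sum_{j\in N_i}r_j\le17m(1+B)$, and $\|G\|^2\le Cm^2(1+B^2)$. Multiply (18) by $v$ and sum over the at most $n$ neurons. This gives
$$\Delta\sum_i\|e_i\|^2\le-2\kappa B^2+C\kappa\eta m^2(1+B^2)\le\kappa(1-B^2).$$
All $e_i$ start at zero, so $\sum_{t'\le t}B_{t'}^2\le T$. For each neuron it follows that
$$\sum_{t'\le t}\kappa^2\|G_{t'}\|^2\le Cm^2\kappa^2T\le Cd^5\eta/n\le1/n. \tag{19}$$
In particular, the squared length of each full step is at most $Cd^5\eta\le\rho^2$. No step is clipped.

We now verify (17) at time $t+1$. By (18), (19), and the monotonicity of $a$, we have $\|e\|^2\le4a^2/n$. The balance identity in the proof of Lemma D.2 likewise gives $\big|\|u\|^2-v^2\big|\le4a^2/n$. The last step changes $v$ by at most $2a_t/\sqrt n$, so $v$ remains positive. Hence $|v-a|\le8a/n$.

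It remains to bound $a$. An active $j\in N_i$ has $|q\cdot\tilde x_j|\le\sqrt2\|e\|/a\le3/\sqrt n$. Thus
$$q\cdot G=4\|p\|+O\big(s+a^2+m(1+B)/\sqrt n\big),$$
$$\Delta\log a=\kappa(v/a)\,q\cdot G+O(\kappa^2\|G\|^2).$$
The errors have bounded sums over time:

- $\sum\kappa s=O(1)$, since $s\le1/d$ and $\kappa T\le\log n+1$.
- $\sum\kappa a^2=O(1)$, since $\Delta(a^2)\ge\frac23\kappa a^2$ and $a_{t+1}\le2a_t\le1/2$.
- $\sum\kappa m(1+B)/\sqrt n\le2m\kappa T/\sqrt n=o(1)$.
- The remaining errors are $o(1)$, by (17) and (19).

There is therefore an absolute constant $C_2$, independent of $a_0$, such that
$$\big|\log(a_{t+1}/a_0)-4\|p\|\kappa(t+1)\big|\le C_2.$$
Our choice of $a_0$ gives $a_{t+1}\le1/4$, which closes the induction. It also gives $a_T\ge e^{-2C_2}/4$.

### E.4 The Final Network

The first claim of the theorem follows from (17), the lower bound on $a_T$, and $|N_i|\le m$.

By (17), the values of $f=f_{\theta_T}$ on the negative samples sum to at most $m\sqrt n$. Also $\|J(\theta_T)\|^2\le P_n\|\nabla_\theta f\|^2\le m+1$. The residual term of the Hessian in (5) has norm $O(m/\sqrt n)$. This proves the second claim.

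On good samples, $c\le f\le1$, and $f$ vanishes on the other positive samples. Hence
$$P_n([f]-y)^2\le P_ny^2-c\pi+48m/\sqrt n.$$
On the other hand, $[f]\ge0$, the label is independent of $x$, and its mean is negative. Thus $P([f]-y)^2\ge Py^2$.

By Hoeffding's inequality, $|P_ny^2-Py^2|\le C\sqrt{(\log n)/n}$ with probability at least $1-1/n$. Since $\pi\asymp d^{-3}$ and $n$ is exponential in $d$, the third claim follows. The total failure probability is at most $4/d+4/n\le5/d$. ∎
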